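# Random test functions, Aubin–Nitsche duality, and the Gaussian free field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galerkin approximations of elliptic equations are more accurate in $L^2$ than in $H^1$, by one power of the mesh size. We ask whether this gain survives when the $H^{-1}$ norm of the residual is replaced by an average over $N$ random test functions, as in stochastic variational physics-informed neural networks (SV-PINNs). For $N$ proportional to the dimension of the trial space, we prove that the gain survives in the Sobolev norm of order $t$ exactly when $t>1-d/2$. In $L^2$, nothing is lost for $d\ge3$, the square root of a logarithm is lost for $d=2$, and half an order is lost for $d=1$. These losses occur for every law of the test function whose empirical loss estimates an equivalent $H^{-1}$ norm with uniform consistency, and in the critical case no such law improves on the Gaussian constant. For Gaussian tests and an arbitrary network with a linear part fitted by least squares, we find the exact law of the normalised error along that part. Its scaling limit is a Gaussian free field transformed by the operator. Finally, we show that testing the lowest modes deterministically restores the full gain.

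## 1. Introduction

### 1.1. Background

Consider the Poisson equation $-\Delta u=f$, with zero boundary values, in a convex polytope $\Omega\subset\mathbb R^d$. Let $V$ be the space of piecewise linear finite elements on a quasi-uniform mesh of size $h$, so that $n=\dim V\asymp h^{-d}$. The Galerkin solution satisfies the Aubin–Nitsche inequality [4]
$$\|u-u_h\|_{L^2}\le C\,h\,\inf_{v\in V}\|u-v\|_{H^1}.\tag{1.1}$$
We call the factor $h$ the *duality gain*. It is the reason why linear elements converge at second order.

Marcondes [14] proposed to test the residual $R_v=-\Delta v-f$ against the random function
$$\Phi=\sum_{k\ge1}(1+\lambda_k)^{-1/2}\,w_k\,\phi_k.\tag{1.2}$$
Here $(\lambda_k,\phi_k)$ are the Dirichlet eigenpairs, and the weights $w_k$ are independent and centred, with unit variance. He proved that $\mathbb E[R(\Phi)^2]$ is equivalent to the squared $H^{-1}$ norm of $R$. This leads to minimising
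$$\mathcal L_N(v)=\frac1N\sum_{j=1}^N R_v(\varphi_j)^2\tag{1.3}$$
for independent copies $\varphi_j$ of $\Phi$. Over a neural network this gives the SV-PINNs, and over a linear space it gives a Galerkin-type method.

### 1.2. The duality gain under random testing

The norm equivalence concerns the error in $H^1$, whereas the experiments of [14] measure it in $L^2$. The classical link between the two is (1.1), whose proof needs Galerkin orthogonality. Sampling destroys that orthogonality. We therefore ask:

> *Does the minimiser of (1.3) keep the duality gain? If not, is there another random test function for which it does?*

Take $N$ to be a large fixed multiple of $n$, which suffices for quasi-optimality in $H^1$. If the weights have bounded fourth moments, the factor in (1.1) becomes the following, in root mean square.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| exact norm | $h$ | $h$ | $h$ |
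| $N$ random test functions | $h^{1/2}$ | $h\sqrt{\log(1/h)}$ | $h$ |

The answer to the second question is negative, as long as (1.3) is a uniformly consistent estimator of an equivalent $H^{-1}$ norm. In one dimension the loss occurs for every individual solution outside the trial space.

### 1.3. Related work

On a linear space, minimising (1.3) is an instance of sketched least squares. Balabanov and Nouy [2] proved quasi-optimality of sketched Galerkin and minimal residual projections in the norm of the solution space. For Gaussian sketches of a linear problem, the solution has a multivariate Student law, as shown by Ahfock, Astle and Richardson [1]. That is the linear case of our Theorem 4.1. Central limit theorems for other sketches are given in [19, 20].

Lower bounds for sketched least squares were obtained by Pilanci and Wainwright [16], and Epperly and Webber [8] found the sharp bound over all oblivious sketches. These results concern the residual norm, which here is the $H^1$ norm, and the adversary in [8] chooses the trial space. Our lower bounds concern weaker norms and a prescribed trial space, to which the law of the test function may be adapted. A square-summability threshold of a different kind governs worst-case recovery from Gaussian information [12].

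Price, Song and Woodruff [17] showed that some sketches spread the error evenly over directions, while others do not. Our upper bound is a statement of this type, proved by the leave-one-out method of [7, 9]. The bias behind Proposition 3.5(b) is a known feature of misspecified regression [5].

Testing against finitely many eigenfunctions is the Deep Fourier Residual method of Taylor, Pardo and Muga [18]. In Section 5 we combine it with (1.3), following the deflation idea of Hutch++ [15].

### 1.4. Main contributions

- We prove lower bounds on the error in weak norms that hold for every admissible law of the test function (Theorems 3.2 and 3.3). No independence of the weights and no moment beyond the second is assumed. The constant is sharp at the critical exponent.
- We match these bounds for the test function (1.2), which identifies $t=1-d/2$ as the exact threshold (Theorem 3.1).
- We obtain a finite-sample law for the error of networks with a linear part, and its scaling limit (Theorem 4.1 and Corollary 4.2). It does not depend on the architecture or on how well the nonlinear parameters are optimised.
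- We give a loss with the same expectation as (1.3) that keeps the gain in every dimension with $O(n)$ tests (Theorem 5.1).

To our knowledge, duality estimates under random testing have not been studied before.

### 1.5. Comments

Sampling transfers about $N^{-1/2}$ times the energy error into each resolved mode, including the lowest ones. Summed over the modes, this is a small copy of the test function. When the test function belongs to the space in which the error is measured, this copy dominates. The roughness of $\Phi$, emphasised in [14], is thus what preserves the $L^2$ rate for $d\ge3$.

One might try to prevent the transfer with a law under which low and high frequencies are never active in the same sample. The lower bounds show that a single law cannot do this at all scales. Each of infinitely many frequency bands must be active on an event of substantial probability, so these events must overlap.

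### 1.6. Paper structure

Section 2 fixes the setting. Section 3 treats linear trial spaces, Section 4 treats networks, and Section 5 studies the modified loss. Section 6 is a discussion, and the appendix collects auxiliary results.

## 2. Admissible test functions and weak norms

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\dot H^t$ be the spectral Sobolev space with norm $\|v\|_t^2=\sum_k\lambda_k^t\langle v,\phi_k\rangle_{L^2}^2$. Let $L:H_0^1\to H^{-1}$ be an isomorphism and let $Lu=f$, so that $R_v=L(v-u)$.

**Definition 2.1.** A *random test function* is a linear map $R\mapsto R(\Phi)$ from $H^{-1}$ into $L^2(\mu)$, for a probability measure $\mu$, such that $\|R\|_\Phi=(\mathbb E[R(\Phi)^2])^{1/2}$ is equivalent to $\|R\|_{-1}$. It is *admissible* if
$$\lim_{N\to\infty}\ \sup_{\|R\|_\Phi\le1}\ \mathbb E\Big|\frac1N\sum_{j=1}^NR(\varphi_j)^2-\|R\|_\Phi^2\Big|=0.$$

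The supremum is outside the expectation. Admissibility only asks that the sample size needed to estimate the norm of one residual does not depend on that residual.

Write $X(v)=(Lv)(\Phi)$ and $X_j(v)=(Lv)(\varphi_j)$. Let $H$ be $H_0^1$ with the equivalent inner product $(v,v')=\mathbb E[X(v)X(v')]$ and norm $\|\cdot\|$. Orthogonality and distances refer to $H$. On finite-dimensional subspaces we use linear versions of the $X_j$. Put
$$\omega(T)^2=\sup_{\|v\|\le1}\mathbb E\big[X(v)^2;\ |X(v)|>T\big].$$

**Lemma 2.2.** *$\Phi$ is admissible if and only if $\omega(T)\to0$ as $T\to\infty$.*

*Proof.* Truncation bounds the supremum in Definition 2.1 by $TN^{-1/2}+2\omega(T)^2$. Conversely, let $\|v\|\le1$, and let $\bar Y$ be the average of the $Y_j=X_j(v)^2$. Since $\sum_j(Y_j-2N)_+\le(\sum_jY_j-2N)_+$,
$$\mathbb E[Y_1;Y_1>4N]\le2\,\mathbb E(Y_1-2N)_+\le2\,\mathbb E(\bar Y-2)_+\le2\,\mathbb E|\bar Y-\mathbb EY_1|.\qquad\square$$

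For (1.2), the functions $\psi_k=(1+\lambda_k)^{1/2}L^{-1}\phi_k$ form an orthonormal basis of $H$, and $X(v)=\sum_kw_k(v,\psi_k)$. If $\sup_k\mathbb Ew_k^4<\infty$, then $\mathbb EX(v)^4\le C\|v\|^4$, so $\Phi$ is admissible.

Fix $t<1$. Constants may depend on $\Omega$, $L$, $t$ and the law of $\Phi$. The embedding $H\subset\dot H^t$ is compact, so there are an orthonormal basis $(e_k)$ of $H$ and numbers $s_1\ge s_2\ge\dots>0$ with
$$\|v\|_t^2=\sum_ks_k\,(v,e_k)^2.\tag{2.1}$$
The min-max principle and Weyl's law give $s_k\asymp k^{-2(1-t)/d}$. Hence, for $n\ge2$,
$$S(n):=\sum_{k\le n}s_k\asymp\begin{cases}1,&t<1-d/2,\\ \log n,&t=1-d/2,\\ n\,s_n,&t>1-d/2.\end{cases}\tag{2.2}$$

Let $V\subset H$ have dimension $n\ge1$ and orthogonal projection $P$. The exact norm $\|R_v\|_\Phi$ is minimised over $V$ at $Pu$, so its duality gain is
$$\eta(V)=\sup\{\|b\|_t:\ b\perp V,\ \|b\|\le1\}.$$
Set $\operatorname{tr}(V)=\sum_ks_k\|Pe_k\|^2$. Then
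$$s_k\|(I-P)e_k\|^2\le\eta(V)^2,\qquad S(n)-n\,\eta(V)^2\le\operatorname{tr}(V)\le S(n).\tag{2.3}$$
The first inequality follows by applying (2.1) to $(I-P)e_k$, and it implies the second. The third holds because the numbers $\|Pe_k\|^2\in[0,1]$ sum to $n$.

Always $\eta(V)^2\ge s_{n+1}$. We call a family of spaces *order-optimal* if $\eta(V)^2\le Ks_n$ for a fixed $K$.

**Example 2.3** (model problem). Let $L=-\Delta-\kappa$, with $\kappa$ not an eigenvalue, and let $\Phi$ induce the same norm as (1.2). Then
$$\|v\|^2=\sum_k\frac{(\lambda_k-\kappa)^2}{1+\lambda_k}\langle v,\phi_k\rangle_{L^2}^2.$$
For large $k$ we may take $e_k$ proportional to $\phi_k$, and the spaces $\operatorname{span}\{\phi_1,\dots,\phi_n\}$ are order-optimal for every $t$.

The finite element spaces of Section 1.1 are order-optimal for $t=0$. Indeed, $\langle\cdot,g\rangle_{L^2}=(\cdot,z)$ with $\|z\|_{H^2}\le C\|g\|_{L^2}$. For $b\perp V$ this gives $|\langle b,g\rangle_{L^2}|\le\|b\|\operatorname{dist}(z,V)\le Ch\|b\|\|g\|_{L^2}$.

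## 3. Duality for linear trial spaces

Define the stability event
$$\mathcal E=\Big\{\sum_{j\le N}X_j(v)^2\ge\tfrac N2\|v\|^2\ \text{ for all }v\in V\Big\}.$$
For admissible $\Phi$ and $N\ge C_0n$, it has probability at least $1-e^{-cN}$ (Lemma A.1). On $\mathcal E$, the loss (1.3) has a unique minimiser $u_N\in V$. We study
$$\operatorname{err}(u)^2=\mathbb E\big[\|u_N-u\|_t^2;\ \mathcal E\big].$$
In particular, the lower bounds below are not caused by ill-conditioned samples.

**Theorem 3.1.** *Let $\Phi$ be given by (1.2), with $\sup_k\mathbb Ew_k^4<\infty$. For all $V$, all $N\ge C_0n$ and all $u\in H$,*
$$\operatorname{err}(u)^2\le C\Big(\eta(V)^2+\frac{S(n)}N\Big)\operatorname{dist}(u,V)^2.$$

**Theorem 3.2.** *Let $\Phi$ be any admissible random test function. There are $c,C_1,\eta_0>0$ such that, if $\eta(V)\le\eta_0$ and $N\ge C_1n$, then every $u\in H$ satisfies*
$$\operatorname{err}(u)^2\ge\frac cN\operatorname{dist}(u,V)^2.$$

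**Theorem 3.3.** *Let $\Phi$ be any admissible random test function and let $t=1-d/2$. Let $(V_i)$ be order-optimal spaces whose dimensions satisfy $2n_i\le n_{i+1}\le Kn_i$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds for infinitely many $i$. There is $l\le C_\varepsilon n_i$ for which, on the trial space $V_i$,*
$$\operatorname{err}(e_l)^2\ge(1-\varepsilon)\,\frac{S(n_i)}N\qquad\text{for all }N\ge C_\varepsilon n_i.$$

Note that $\operatorname{dist}(e_l,V_i)\le1$. By (2.2), for order-optimal spaces and $N$ a large multiple of $n$, the gain $\eta(V)$ is kept by (1.2) when $t>1-d/2$. It is lost by every admissible law when $t\le1-d/2$. The case $t=0$ is the table in Section 1.2.

For linear elements in the model problem, these are losses in the convergence rate.

- If $d=1$, every smooth non-zero solution has $\operatorname{dist}(u,V)\asymp h$, so its error is at least $ch^{3/2}$. Second order requires $N\gtrsim n^2$.
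- If $d=2$, the solution $e_l$ has $\|f\|_{L^2}\le C/h$, so its error is at least $ch^2\sqrt{\log(1/h)}\,\|f\|_{L^2}$. On these meshes, second order requires $N\gtrsim n\log n$.

### 3.1. Removing one test function

Assume that $\Phi$ is admissible and $N\ge C_0n$. Let $b=u-Pu$, with $\|b\|\le1$. Put $y_j=X_j(b)$, and define $x_j\in V$ by $(x_j,v)=X_j(v)$ for $v\in V$. With $M=\sum_jx_j\otimes x_j$, we have on $\mathcal E$
$$u_N-u=\hat\beta-b,\qquad\hat\beta=M^{-1}\sum_jy_jx_j.$$
It is convenient to work with the regularised quantities
$$A=(M+I)^{-1},\qquad\beta=A\sum_jy_jx_j.$$
A prime means that only the first $N-1$ samples are used, and a double prime that only the first $N-2$ are used. Let $\mathcal E'=\{M'\ge N/2\}$.

Since $AMA\le A$, all real $c_j$ satisfy
$$\Big\|A\sum_jc_jx_j\Big\|^2\le\|A\|\sum_jc_j^2.\tag{3.1}$$
Lemma A.1 gives, for $p\ge1$ and $\|v\|\le1$,
$$\mathbb E\|A'\|^p\le\mathbb E\|A''\|^p\le C_pN^{-p},\qquad\mathbb E\Big[\sum_jX_j(v)^2;\ \mathcal E^c\Big]\le Ne^{-cN}.\tag{3.2}$$
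For the last bound, note that on $\mathcal E^c$ stability also fails for any $N-2$ samples that omit the $j$-th, and this failure is independent of $X_j$. Both (3.1) and the last bound also hold with primes.

It follows that $\mathbb E\|\beta\|^2$ and $\mathbb E\|\beta'\|^2$ are bounded. As $\hat\beta=\beta+M^{-1}\beta$ on $\mathcal E$,
$$\mathbb E\|\hat\beta\,1_{\mathcal E}-\beta\|^2\le CN^{-2}.\tag{3.3}$$
Finally, write $x=x_N$, $y=y_N$, $q=(x,A'x)$ and $r=y-(x,\beta')$. The Sherman–Morrison formula gives
$$\beta-\beta'=\frac{r}{1+q}\,A'x,\qquad y-(x,\beta)=\frac r{1+q}.\tag{3.4}$$
Moreover $\mathbb Eq=\mathbb E\operatorname{tr}A'\le Cn/N$.

### 3.2. The upper bound

*Proof of Theorem 3.1.* By homogeneity, assume $\|b\|=1$. Fix a unit vector $v\in V$, and let $F=(\beta,v)$ and $F'=(\beta',v)$. We claim that $\mathbb EF^2\le C/N$.

Condition on the first $N-1$ samples and use the fourth moment bound. By (3.4), (3.1) and (3.2),
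$$\mathbb E(F-F')^2\le C\,\mathbb E\big[\|A'\|^2(1+\|\beta'\|^2)\big]\le C\,\mathbb E\Big[\|A'\|^2+\|A'\|^3\sum_{j<N}y_j^2\Big]\le\frac C{N^2}.$$
The last step uses Cauchy–Schwarz and $\mathbb E(\sum_jy_j^2)^2\le CN^2$. The Efron–Stein inequality (Lemma A.2) now gives $\operatorname{Var}F\le C/N$.

For the mean, the definition of $\beta$ reads $\beta=\sum_j(y_j-(x_j,\beta))x_j$. By exchangeability and (3.4), $\mathbb EF=N\,\mathbb E[(x,v)r/(1+q)]$. Also $\mathbb E[(x,v)r]=-\mathbb EF'$, because $v\perp b$. Therefore
$$\Big|\frac{\mathbb EF}N+\frac{\mathbb EF'}{1+\mathbb Eq}\Big|\le\mathbb E\big[|(x,v)\,r|\,|q-\mathbb Eq|\big]\le C\sqrt{\operatorname{Var}q}.\tag{3.5}$$

Given $A'$, the variable $q$ is a quadratic form in the independent weights of $\varphi_N$, with coefficients $(P\psi_k,A'P\psi_l)$. Its conditional variance is at most $C$ times the sum of their squares, hence at most $Cn\|A'\|^2$. Its conditional mean is $\operatorname{tr}A'$. Sherman–Morrison gives $0\le\operatorname{tr}A''-\operatorname{tr}A'\le\|A''\|$, so $\operatorname{Var}(\operatorname{tr}A')\le C/N$ by Efron–Stein. Thus $\operatorname{Var}q\le C/N$.

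Since $|\mathbb EF|\le C$ and $|\mathbb EF-\mathbb EF'|\le C/N$, (3.5) yields $|\mathbb EF|\le CN^{-1/2}$. This proves the claim.

By (3.3), $\mathbb E[(\hat\beta,v)^2;\mathcal E]\le C\|v\|^2/N$ for all $v\in V$. Taking $v=Pe_k$ and using (2.1), we get $\mathbb E[\|\hat\beta\|_t^2;\mathcal E]\le C\operatorname{tr}(V)/N$. We conclude by (2.3) and $\|b\|_t\le\eta(V)$. $\square$

### 3.3. The lower bounds

For $T\ge1$ and $v\in H$, let $\rho_v=\min\{X(v)^2,T^2\}\in L^2(\mu)$. This variable records whether a sample is active in the direction $v$. We have
$$\mathbb E\rho_v\ge1-\omega(T)^2\ \text{ if }\|v\|=1,\qquad\big|\mathbb E[(\rho_v-\rho_{v'})\rho]\big|\le2T^3\|v-v'\|\ \text{ if }0\le\rho\le T^2.\tag{3.6}$$
The next lemma shows that error passes from one direction to another whenever the two are active together. Its last step is a form of Hájek's projection argument [11].

**Lemma 3.4.** *Let $\Phi$ be admissible, $T\ge1$ and $\delta>0$. There is $C$ such that, for all $V$, all $N\ge Cn$, and all $u,\ell\in H$ with $\|b\|\le1$ and $\|\ell\|\le1$,*
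$$N\,\mathbb E\big[(u_N-u,\ell)^2;\ \mathcal E\big]\ge\mathbb E[\rho_{P\ell}\,\rho_b]-\delta.$$

*Proof.* Here $o(1)$ denotes a quantity that tends to zero as $n/N\to0$, uniformly in $V$, $u$ and $\ell$. Put $\Lambda=(N/n)^{1/4}$.

*Step 1.* For $\|g\|\le1$, let
$$W(g)=A'\sum_{j<N}\big(X_j(g)\,x_j-Pg\big).$$
We show that $\mathbb E\|W(g)\|^2=o(1)$. Split $X_j(g)=\xi_j+\tilde\xi_j$, where $\xi_j=X_j(g)1_{\{|X_j(g)|\le\Lambda\}}$. Then $Pg=\mathbb E[\xi_1x_1]+\mathbb E[\tilde\xi_1x_1]$, and the last vector has norm at most $\omega(\Lambda)$ by Cauchy–Schwarz. On $\mathcal E'$, (3.1) gives
$$\|W(g)\|\le\frac2N\Big\|\sum_{j<N}\big(\xi_jx_j-\mathbb E[\xi_jx_j]\big)\Big\|+\Big(\frac2N\sum_{j<N}\tilde\xi_j^2\Big)^{1/2}+2\omega(\Lambda).$$
As $\mathbb E\|x_j\|^2=n$, the right side has root mean square at most $2\Lambda\sqrt{n/N}+4\omega(\Lambda)=o(1)$. By (3.1) and (3.2), the complement of $\mathcal E'$ contributes at most $4N^2e^{-cN}$ to the second moment.

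*Step 2.* Let $v=P\ell$ and $a=NA'v$. Then $W(b)=\beta'$ and $W(v)=v-a$, so both vectors are $o(1)$ in mean square. By (3.4),
$$J:=N(\beta-\beta',v)=\frac{(x,a)\,r}{1+q},$$
and hence
$$|J-(x,v)y|\le|(x,a-v)\,r|+|(x,v)(x,\beta')|+|(x,v)\,y|\min\{q,1\}.$$
The last sample is independent of $a$ and $\beta'$. By Cauchy–Schwarz, the first two terms therefore have expectation $o(1)$. The third has expectation at most $(\Lambda^2\,\mathbb Eq+\omega(\Lambda)^2)^{1/2}=o(1)$. Thus $\mathbb E|J-(x,v)y|=o(1)$.

*Step 3.* Let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$, and put
$$z_j=[(x_j,v)]_T\,[y_j]_T,\qquad Z=\sum_{j\le N}(z_j-\mathbb Ez_j),\qquad\gamma=\mathbb Ez_1^2=\mathbb E[\rho_v\rho_b].$$
We have $z_N(x,v)y\ge z_N^2$ and $\mathbb E[(x,v)y]=(v,b)=0$. Exchangeability, the independence of $\beta'$ and $z_N$, and Step 2 give
$$\mathbb E[(\beta,v)Z]=\mathbb E\big[J\,(z_N-\mathbb Ez_N)\big]\ge\gamma-o(1).$$

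Let $F=(u_N-u,\ell)1_{\mathcal E}$. By (3.3), $F$ differs from $(\beta,v)-(b,\ell)$ by $O(1/N)$ in root mean square. Since $\mathbb EZ=0$ and $\mathbb EZ^2\le N\gamma\le NT^4$, we obtain $\mathbb E[FZ]\ge\gamma-o(1)$. Finally,
$$N\,\mathbb EF^2\ge2\,\mathbb E[FZ]-N^{-1}\mathbb EZ^2\ge\gamma-o(1).\qquad\square$$

It remains to show that no law can keep the overlaps $\mathbb E[\rho_\ell\rho_b]$ small.

*Proof of Theorem 3.2.* Assume $\|b\|=1$, and choose $T$ with $\omega(T)^2\le1/2$. Let $\mathcal K$ be the weak closure of $\{\rho_v:\|v\|=1\}$ in $L^2(\mu)$. It is weakly compact.

Each $\rho\in\mathcal K$ has $\mathbb E\rho\ge1/2$, so $\mathbb E\rho^2\ge1/4$. Since $\rho$ lies in the weak closure, some unit vector $\ell$ satisfies $\mathbb E[\rho_\ell\rho]>1/5$. By (3.6), we may take $\ell$ to be a finite combination of the $e_k$. The corresponding weakly open sets $\{\rho:\mathbb E[\rho_\ell\rho]>1/5\}$ cover $\mathcal K$.

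A finite subcover yields an integer $m$, independent of $V$ and $u$, with the following property. For every unit vector $b$, there is a unit vector $\ell\in\operatorname{span}\{e_1,\dots,e_m\}$ with $\mathbb E[\rho_\ell\rho_b]>1/5$.

By (2.1), $|(g,\ell)|\le s_m^{-1/2}\|g\|_t$ for all $g\in H$. Taking $g=(I-P)\ell$ gives $\|(I-P)\ell\|\le s_m^{-1/2}\eta(V)$. Choose $\eta_0=s_m^{1/2}/(40T^3)$. Then (3.6) and Lemma 3.4, with $\delta=1/20$, give
$$N\operatorname{err}(u)^2\ge s_m\,N\,\mathbb E\big[(u_N-u,\ell)^2;\mathcal E\big]\ge s_m\Big(\frac15-\frac1{20}-\frac1{20}\Big).\qquad\square$$

*Proof of Theorem 3.3.* Here $s_k\asymp1/k$. Let $\delta=\varepsilon/5$, and choose $T$ with $\omega(T)^2\le\delta$. Write
$$\rho_k=\rho_{e_k},\qquad\bar\rho_l=\frac1{S(l)}\sum_{k\le l}s_k\rho_k,\qquad\pi_l^\nu=\frac{2s_lS(l)}{S(\nu)^2}\quad(l\le\nu).$$
As $\nu\to\infty$, each weight $\pi_l^\nu$ tends to zero and their sum tends to one. Expanding the square of $\bar\rho_\nu$,
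$$\sum_{l\le\nu}\pi_l^\nu\,\mathbb E[\bar\rho_l\rho_l]\ge\mathbb E\bar\rho_\nu^2\ge(\mathbb E\bar\rho_\nu)^2\ge(1-\delta)^2.\tag{3.7}$$

We pair each $e_l$ with a trial space that, on average, does not resolve it. Fix $D\ge1$. For $l\ge Dn_1$, let $i(l)$ be the index $i$ with $Dn_i\le l<Dn_{i+1}$. Let $P_i$ be the projection onto $V_i$, and put
$$p_l=\|P_{i(l)}e_l\|,\qquad b_l=e_l-P_{i(l)}e_l.$$
Since $\sum_l\|P_ie_l\|^2=n_i$, we have $\sum_{l:\,i(l)=i}s_lp_l^2\le C/D$ for each $i$. At most $CS(\nu)$ values of $i(l)$ occur for $l\le\nu$. Hence $\sum_l\pi_l^\nu p_l^2\le C/D$, and so $\sum_l\pi_l^\nu p_l\le CD^{-1/2}$.

Choose $D$ so large that the last sum is at most $\delta/(2T^3)$. By (3.6) and (3.7),
$$\liminf_{\nu\to\infty}\sum_{Dn_1\le l\le\nu}\pi_l^\nu\,\mathbb E[\bar\rho_l\,\rho_{b_l}]\ge(1-\delta)^2-\delta>1-3\delta.$$
Therefore $\mathbb E[\bar\rho_l\,\rho_{b_l}]\ge1-3\delta$ for infinitely many $l$.

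Take such an $l$, and let $u=e_l$, $V=V_{i(l)}$ and $n=\dim V$. Then $Dn\le l<DKn$. Put $m=\lfloor n/\log n\rfloor$, so that $S(l)-S(m)=O(\log\log n)$. By (2.3), $\|(I-P)e_k\|^2=O(1/\log n)$ uniformly in $k\le m$. Apply Lemma 3.4 with $\ell=e_1,\dots,e_m$. For $N\ge C_\varepsilon n$,
$$N\operatorname{err}(e_l)^2\ge\sum_{k\le m}s_k\Big(\mathbb E[\rho_k\rho_{b_l}]-\delta-O\big((\log n)^{-1/2}\big)\Big)\ge(1-4\delta)S(l)-o(\log n).$$
The error terms do not depend on $N$. For large $l$, the right side is at least $(1-5\delta)S(n)$. $\square$

### 3.4. The role of the hypotheses

Norm equivalence alone decides nothing about duality. The lower bounds need admissibility, and the upper bound fails for weights that are merely uncorrelated.

**Proposition 3.5.** *Let $V=\operatorname{span}\{e_1,\dots,e_n\}$ and $N=\Gamma n$, where $\Gamma$ is a sufficiently large fixed integer. Among the random test functions inducing a given norm, there are:*

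*(a) a non-admissible one such that, for each $u$, $\|u_N-u\|_t\le\frac32\eta(V)\operatorname{dist}(u,V)$ with probability at least $1-3e^{-cN}$;*

*(b) an admissible one such that, for $u=e_{n+1}$, $(u_N-u,e_1)\to-1/(\Gamma-1)$ in probability along a sequence of values of $n$.*

*Proof.* It suffices to specify an isometry $X:H\to L^2(\mu)$. Let $g_k$ be independent standard Gaussian variables.

(a) With probability $1/2$, let $X(v)=\sum_k(s_k/s_1)^{1/2}g_k(v,e_k)$. With probability $2^{-k-1}$, let $X(v)=c_k(v,e_k)$, where $c_k$ is chosen so that $\mathbb EX(e_k)^2=1$.

Each term of the loss of the second kind is minimised over $V$ at $Pu$. So the sum of the terms of the first kind is no larger at $u_N$ than at $Pu$. With exponentially high probability there are at least $N/4$ such terms. They form a Gaussian sketch of $\|\cdot\|_t$ on $V+\mathbb Ru$, and Lemma A.3 gives $\|u_N-u\|_t\le\frac32\|Pu-u\|_t$.

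(b) Let $n_0=0$ and $n_i=(i+1)!$ for $i\ge1$. Let $w_{n_i+1}$, $i\ge0$, be independent random signs, independent of the $g_k$. For $n_{i-1}+1<k\le n_i$, put
$$w_k=\sqrt2\,g_k\,1_{\{w_{n_i+1}=w_1\}}.$$
The $w_k$ are orthonormal, and $X(v)=\sum_kw_k(v,e_k)$ satisfies $\mathbb EX(v)^4\le C\|v\|^4$.

Take $n=n_i$. First minimise over the span of $e_1$ and the last block, $n_{i-1}+1<k\le n$. Asymptotically half of the samples have $w_{n+1}=w_1$. The columns of the block vanish on the other samples, and on these they span a uniformly random subspace of dimension $n-o(n)$. After eliminating the block, $N$ times the loss at $\alpha e_1$ is
$$(\alpha-1)^2\big(N/2-n+o_{\mathbb P}(N)\big)+(\alpha+1)^2\big(N/2+o_{\mathbb P}(N)\big).$$
Its minimiser tends to $-1/(\Gamma-1)$.

The residuals $r_j$ of this fit satisfy $\sum_jr_j^2\le N$. Given the weights used so far, each of the remaining $n_{i-1}$ columns has independent centred entries of unit variance. Hence $\mathbb E\|\sum_jr_jx_j\|^2\le Nn_{i-1}$. Passing to the minimiser over all of $V$ changes the fit by $M^{-1}\sum_jr_jx_j$, up to sign. On $\mathcal E$, this has mean square at most $4n_{i-1}/N\to0$. $\square$

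## 4. The error of SV-PINNs with a linear part

From now on, $\Phi$ is given by (1.2) with Gaussian weights, so it is the massive Gaussian free field on $\Omega$. Consider the trial set
$$\{v+u_\theta:\ v\in V,\ \theta\in\mathbb R^p\},$$
where $\theta\mapsto u_\theta\in H$ is locally Lipschitz. We use continuous versions of the Gaussian processes $X_j(u_\theta)$, and assume that $u$ is not in the trial set. An example is a network of [14] with its eigenfunction features also connected directly to the output. The number $p$ may be much larger than $N$.

We fit $v$ by least squares, as in variable projection [10]. This leaves the reduced loss
$$\bar{\mathcal L}(\theta)=\min_{v\in V}\mathcal L_N(v+u_\theta).$$
Let $\hat\theta$ be any measurable function of $\bar{\mathcal L}$ and of an independent seed. It may be a global minimiser, or an iterate of gradient descent or L-BFGS applied to $\bar{\mathcal L}$. Let $\hat v$ be the corresponding linear part, and write $e=\hat v+u_{\hat\theta}-u$.

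**Theorem 4.1.** *Let $N\ge n$. In any orthonormal basis of $V$, the vector $Pe/\|e\|$ has the law of the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{N+1}$. It is independent of $\hat\theta$. Consequently,*
$$\frac{\operatorname{tr}(V)}{N+1}\le\mathbb E\,\frac{\|e\|_t^2}{\|e\|^2}\le\frac{\operatorname{tr}(V)}{N+1}+\eta(V)^2.$$

*Proof.* Let $b_\theta=(I-P)(u_\theta-u)$ and $y_\theta=(X_j(b_\theta))_{j\le N}$. Define $G:V\to\mathbb R^N$ by $Gv=(X_j(v))_{j\le N}$. Then $G$ is a standard Gaussian matrix and $M=G^*G$. Since $b_\theta\perp V$, the matrix $G$ is independent of the process $y$.

Let $\Pi$ be the projection onto the range of $G$. The error and the reduced loss at $\theta$ are
$$e(\theta)=b_\theta-M^{-1}G^*y_\theta,\qquad N\bar{\mathcal L}(\theta)=|(I-\Pi)y_\theta|^2.$$
Complete the columns of $-GM^{-1/2}$ to an orthonormal basis of $\mathbb R^N$, measurably in $G$. The coordinates of $y$ in this basis are again $N$ independent copies of the process $X(b_\theta)$, independent of $G$. The reduced loss involves only the last $N-n$ of them. Hence $\hat\theta$, $G$ and the first $n$ coordinate processes are independent. Conditioning on $\hat\theta$ gives
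$$Pe=\|b_{\hat\theta}\|\,M^{-1/2}g,$$
where $g$ is standard Gaussian in $V$, and $\hat\theta$, $M$ and $g$ are independent.

The law of $M^{-1/2}g$ is rotation invariant. Given $g$, take an orthonormal basis of $V$ that starts with $g/\|g\|$. Then $\|g\|^2/(g,M^{-1}g)$ is the squared distance from the first column of $G$ to the span of the others, which is chi-squared with $N-n+1$ degrees of freedom. So, jointly in law with $\hat\theta$,
$$e=b_{\hat\theta}+\|b_{\hat\theta}\|\,\frac\zeta\chi,\qquad\frac{Pe}{\|e\|}=\frac{\zeta}{(\|\zeta\|^2+\chi^2)^{1/2}}.\tag{4.1}$$
Here $\zeta$ is standard Gaussian in $V$, $\chi^2$ is chi-squared with $N-n+1$ degrees of freedom, and $\zeta$, $\chi$ and $\hat\theta$ are independent. This is the asserted law.

Now expand $\|e\|_t^2/\|e\|^2$, writing $e=Pe+b_{\hat\theta}$. The cross term is odd in $\zeta$ and has mean zero. The term in $Pe$ has mean $\operatorname{tr}(V)/(N+1)$, and the term in $b_{\hat\theta}$ lies in $[0,\eta(V)^2]$. $\square$

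For $t<1-d/2$, the series
$$\Psi=\sum_kw_k\psi_k=L^{-1}(1-\Delta)\Phi$$
converges in $\dot H^t$, the operator being applied term by term.

**Corollary 4.2.** *Let $V$ run through order-optimal spaces with $n\to\infty$ and $n\le N\le Kn$. The solution, the network and the optimiser may vary with $n$.*

*(a) If $t<1-d/2$, then $\sqrt N\,e/\|e\|$ converges in law in $\dot H^t$ to $\Psi$. For $L=1-\Delta$, the limit is the test function $\Phi$ itself.*

*(b) If $t=1-d/2$, then $N\|e\|_t^2/(S(n)\|e\|^2)\to1$ in probability. In particular, for the model problem in two dimensions,*
$$\frac{\|e\|_{L^2}}{\|\nabla e\|_{L^2}}=\big(1+o_{\mathbb P}(1)\big)\sqrt{\frac{|\Omega|\log N}{4\pi N}}.$$

*Proof.* In (4.1), $(\|\zeta\|^2+\chi^2)/N\to1$ in probability. Also $N\|b_{\hat\theta}\|_t^2/\|e\|^2\le N\eta(V)^2=O(ns_n)$. This is $o(1)$ in case (a) and $O(1)$ in case (b). It therefore suffices to study $\zeta$.

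For (a), realise $\zeta$ as $\sum_kw_kP\psi_k$. By (2.3) and dominated convergence,
$$\mathbb E\|\zeta-\Psi\|_t^2=\sum_ks_k\|(I-P)e_k\|^2\le\sum_k\min\{s_k,\eta(V)^2\}\to0.$$

For (b), $\|\zeta\|_t^2$ has mean $\operatorname{tr}(V)=S(n)+O(1)$ and variance at most $2s_1\operatorname{tr}(V)$. Hence $\|\zeta\|_t^2/S(n)\to1$ in probability. In the planar model problem, Weyl's law gives $s_k\sim|\Omega|/(4\pi k)$. Finally, $\big|\|e\|^2-\|\nabla e\|_{L^2}^2\big|\le C\|e\|_{L^2}^2$ by Example 2.3. $\square$

**Remark 4.3.** For a linear trial space and $N>n+1$, (4.1) gives
$$\mathbb E\|e\|_t^2\le\Big(\eta(V)^2+\frac{S(n)}{N-n-1}\Big)\operatorname{dist}(u,V)^2.$$
Taking $N$ to be a large multiple of $n$ shows that the constant one in Theorem 3.3 cannot be increased.

## 5. Restoring duality

The lower bounds concern independent samples from one fixed law. They can be avoided by letting the tests depend on the resolution. Let $\varphi_j^{(m)}$ be the sum of the first $m$ terms of $\varphi_j$, and define
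$$\mathcal L^\sharp(v)=\sum_{k\le m}\frac{R_v(\phi_k)^2}{1+\lambda_k}+\frac1N\sum_{j\le N}R_v\big(\varphi_j-\varphi_j^{(m)}\big)^2.$$
This loss has the same expectation as (1.3), and its test functions do not depend on the operator. Let $W_m=\operatorname{span}\{\psi_1,\dots,\psi_m\}$.

**Theorem 5.1.** *Let $N\ge100(n+1)$ and $u\in H$. With probability at least $1-2e^{-N/200}$, the loss $\mathcal L^\sharp$ has a unique minimiser $u^\sharp\in V$, and for all $t<1$,*
$$\|u^\sharp-u\|\le\tfrac2{\sqrt3}\operatorname{dist}(u,V),\qquad\|u^\sharp-u\|_t\le\big(\tfrac32\eta(V)+\tfrac12\eta(W_m)\big)\|u^\sharp-u\|.$$

In the model problem, the spaces $W_m$ are order-optimal. Taking $m=n$ therefore restores (1.1) in every dimension.

*Proof.* Let $Q$ be the projection onto $W_m^\perp$, and put
$$B(g,g')=\frac1N\sum_{j\le N}X_j(Qg)X_j(Qg')-(Qg,Qg').$$
Then $\mathcal L^\sharp(v)=\|v-u\|^2+B(v-u,v-u)$. Apply Lemma A.3 on $Q(V+\mathbb Ru)$. With the stated probability,
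$$|B(g,g')|\le\tfrac12\|Qg\|\,\|Qg'\|\qquad\text{for all }g,g'\in V+\mathbb Ru.$$
The loss is then strictly convex on $V$. For $e=u^\sharp-u$, the normal equations give
$$|(e,v)|=|B(e,v)|\le\tfrac12\|e\|\,\|Qv\|\qquad\text{for all }v\in V.$$
The choice $v=Pe$ yields $\|Pe\|\le\frac12\|e\|$, and hence the first bound.

For the second, let $\|g\|_t=1$, and let $z\in H$ represent the $\dot H^t$ inner product with $g$. By the definition of $\eta$, $\|(I-P)z\|\le\eta(V)$ and $\|Qz\|\le\eta(W_m)$. Thus $\|QPz\|\le\eta(V)+\eta(W_m)$, and
$$|(e,z)|\le|(e,(I-P)z)|+|(e,Pz)|\le\|e\|\,\eta(V)+\tfrac12\|e\|\big(\eta(V)+\eta(W_m)\big).\qquad\square$$

## 6. Discussion

The experiments of [14] often show irregular pointwise errors, and it is suggested there that they reflect the regularity of the test functions. Corollary 4.2 makes this precise for networks with a linear part. For $L=-\Delta-\kappa$, the coefficient of $\phi_k$ in $\Psi$ has standard deviation $(1+\lambda_k)^{1/2}/|\lambda_k-\kappa|$. The limiting error therefore has the same Sobolev regularity as $\Phi$, while near a resonance it is dominated by a few smooth modes.

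### 6.1. Limitations

All integrals are taken to be exact. Section 4 requires a linear part that is eliminated by least squares, so it does not literally cover the networks trained in [14]. Theorems 3.2 and 3.3 are mean-square statements about the unweighted loss (1.3) with sufficient oversampling. The second holds along infinitely many refinement levels, and we do not claim it for all of them.

### 6.2. Future research

We do not know whether the limit in Corollary 4.2 persists for networks without a linear part, or for networks tested with non-Gaussian weights. Extending Theorem 5.1 to nonlinear trial sets would also be useful.

### 6.3. Final remark

The losses $\mathcal L_N$ and $\mathcal L^\sharp$ estimate the same norm without bias, and both give quasi-optimal approximations in $H^1$. Yet in one and two dimensions their $L^2$ convergence rates differ. Accuracy in weak norms depends on which frequencies are tested together, and the expected loss does not record this.

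## References

1. D. C. Ahfock, W. J. Astle and S. Richardson. Statistical properties of sketching algorithms. *Biometrika* 108, 2021.
2. O. Balabanov and A. Nouy. Randomized linear algebra for model reduction, Parts I and II. arXiv:1803.02602 and arXiv:1910.14378.
3. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.
5. W. Chang, A. K. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
6. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
7. M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. arXiv:2011.10695.
8. E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
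9. S. Garg, K. Tan and M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.
10. G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 1973.
11. J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39, 1968.
12. A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich. Random sections of ellipsoids and the power of random information. arXiv:1901.06639.
13. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
14. D. Marcondes. Random test functions, $H^{-1}$ norm equivalence, and stochastic variational physics-informed neural networks. arXiv:2605.03542.
15. R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
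16. M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. arXiv:1411.0347.
17. E. Price, Z. Song and D. P. Woodruff. Fast regression with an $\ell_\infty$ guarantee. *ICALP*, 2017.
18. J. M. Taylor, D. Pardo and I. Muga. A Deep Fourier Residual method for solving PDEs using neural networks. arXiv:2210.14129.
19. L. Wang, Z. Zhang and E. Dobriban. Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912.
20. Z. Zhang, S. Lee and E. Dobriban. A framework for statistical inference via randomized algorithms. arXiv:2307.11255.

## Appendix A. Auxiliary results

The first lemma is a variant of the small-ball argument of [13].

**Lemma A.1.** *If $\Phi$ is admissible, there are $c,C_0>0$ such that, for all $V$ and $N\ge C_0n$, with probability at least $1-e^{-cN}$,*
$$\sum_{j\le N-2}X_j(v)^2\ge\tfrac N2\|v\|^2\qquad\text{for all }v\in V.$$

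*Proof.* Choose $T$ with $\omega(T)^2\le1/8$, and let $m=N-2$. The function $\sigma(s)=\min\{s^2,T^2\}$ is $2T$-Lipschitz and vanishes at zero. For unit $v$, $\mathbb E\sigma(X(v))\ge7/8$. Let
$$Y=\sup_{v\in V,\ \|v\|=1}\Big|\frac1m\sum_{j\le m}\sigma(X_j(v))-\mathbb E\sigma(X(v))\Big|.$$
With independent random signs $\epsilon_j$, symmetrisation and contraction [3, Chapter 11] give
$$\mathbb EY\le\frac{8T}m\,\mathbb E\Big\|\sum_{j\le m}\epsilon_jx_j\Big\|\le8T\sqrt{n/m}\le\frac18$$
when $C_0$ is large. Changing one sample changes $Y$ by at most $T^2/m$. The bounded differences inequality [3, Theorem 6.2] therefore gives $\mathbb P(Y>1/4)\le\exp(-m/(32T^4))$. If $Y\le1/4$ and $N\ge10$, then $\sum_{j\le m}X_j(v)^2\ge5m/8\ge N/2$ for every unit $v\in V$. $\square$

**Lemma A.2** (Efron–Stein; see [3, Theorem 3.1]). *Let $F$ be a square-integrable function of independent variables. For each $j$, let $F_j$ be a square-integrable function of all of them except the $j$-th. Then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.*

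**Lemma A.3** (a case of [6, Theorem II.13]). *If $N\ge100k$, then with probability at least $1-2e^{-N/200}$, all singular values of an $N\times k$ standard Gaussian matrix lie in $[0.8\sqrt N,\ 1.2\sqrt N]$.*
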